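# The trade-off between additional variables and conditioning in the simultaneous diagonalization of quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of quadratic forms on $\mathbb R^n$ is $d$-RSDC if it becomes simultaneously diagonalizable via congruence once $d$ variables are added. Wang and Jiang proved that almost every real pair is 1-RSDC, but their change of basis was often too ill-conditioned for solving quadratically constrained quadratic programs (QCQPs). We determine the best conditioning that any construction can achieve. Let $q=\lceil\lfloor n/2\rfloor/d\rceil$ and allow a perturbation of size $\delta$. For every fixed $n$ and $d$, the worst-case cost of diagonalizing a pair has order exactly $\delta^{-(q-1)}$. For $d\ge21$, it is $\delta^{-\Theta(q-1)}$ uniformly in the dimension. Thus $\epsilon n$ additional variables give conditioning independent of $n$, while $o(n)$ do not. With $\lfloor n/2\rfloor$ additional variables, every pair can be diagonalized exactly at the smallest possible cost. We also determine the cost of an individual pair up to polynomial factors, and show that it is exponential in $n/d$ for Gaussian pairs. Finally, we diagonalize any $m$ forms with about $(1/2+\epsilon)mn$ variables at cost $O(\sqrt{m/\epsilon})$, where both $1/2$ and $\sqrt m$ are optimal.

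## 1 Introduction

This paper asks how many variables must be added to a QCQP in order to diagonalize it stably.

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. A subset of $\mathbb S^n$ is *simultaneously diagonalizable via congruence* (SDC) if a single real invertible $P$ makes every $P^\top AP$ diagonal. Following Wang and Jiang [WJ], it is *$d$-restricted SDC* ($d$-RSDC) if it consists of the leading principal submatrices of an SDC subset of $\mathbb S^{n+d}$.

### 1.1 Motivation

A QCQP whose forms are $d$-RSDC can be rewritten as a diagonal QCQP in $n+d$ variables. Branch-and-bound methods can then use second-order cone programs (SOCPs) in place of semidefinite programs.

For two forms, [WJ] shows that $d=1$ almost always suffices, whereas diagonalizing the forms separately takes $d=n$. Yet the naive choice $d=n$ performed best in their experiments. With $d=1$, the condition number of $P$ exceeded $10^6$ already at $n=10$, and the method failed on almost all instances with five or more pairs of nonreal eigenvalues. This leaves open whether a better construction would remove the instability, and how many variables stability requires.

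We identify $A,B\in\mathbb S^n$ with the complex symmetric matrix $Z=A+\mathrm iB$. A *decomposition of length $N$* is an identity
$$Z=\sum_{j=1}^N\zeta_j\ell_j\ell_j^\top,\qquad \zeta_j\in\mathbb C,\quad \ell_j\in\mathbb R^n.$$
Its *weight* is $G=\sum_j|\zeta_j|\ell_j\ell_j^\top$, and its *cost* is the spectral norm $\|G\|$. It is a *$d$-decomposition* if $N=n+d$ and the $\ell_j$ span $\mathbb R^n$. A pair is $d$-RSDC exactly when it has a $d$-decomposition. The cost measures cancellation among the terms. It governs both the condition number of $P$ (Lemma 1) and the error of the SOCP relaxation (Proposition 4).

Let $\kappa_d(Z)\in[0,\infty]$ be the infimum of the costs of the $d$-decompositions of $Z$, and set
$$K(n,d,\delta)=\sup_{\|Z\|\le1}\ \inf_{\|Z'-Z\|\le\delta}\kappa_d(Z'),$$
where $Z$ and $Z'$ are complex symmetric $n\times n$ matrices.

### 1.2 Main contributions and outline

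**Theorem 1.** *Let $n\ge2$, $d\ge1$, $0<\delta\le1/8$, and $q=\lceil\lfloor n/2\rfloor/d\rceil$. Then*
$$\frac1{32}\Big(\frac1{4\delta}\Big)^{q-1}\le K(n,d,\delta)\le\Big(\frac{768\,n^5}{\delta}\Big)^{q-1}.\tag{1}$$
*Moreover, there is an absolute constant $C$ such that, whenever $d\ge21$,*
$$K(n,d,\delta)\le\delta^{-C(q-1)}.\tag{2}$$

The paper is organized as follows.

- Section 2 relates the cost to the condition number of $P$.
- Section 3 treats the case $q=1$. We show that $\kappa_{\lfloor n/2\rfloor}(Z)=\|Z\|$ for every $Z$. This halves the number of variables added by the naive lifting, and no larger $d$ gives a smaller cost.
- Section 4 gives a closed-form $d$-RSDC construction and proves the upper bound in (1).
- Section 5 proves the dimension-free bound (2) by a different construction.
- Section 6 proves the lower bound in (1). It also shows that the construction of Section 4 is optimal for each individual pair up to polynomial factors, and that Gaussian pairs have cost at least $n^{-3}2^{(1/2-o(1))n/d}$. The instability observed in [WJ] is therefore shared by every 1-RSDC construction.
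- Section 7 treats any number of forms, and Section 8 returns to QCQPs.

All constructions are in exact arithmetic. We do not know whether the factor $n^5$ in (1) can be removed without increasing the exponent.

### 1.3 Related work

*Weak notions of simultaneous diagonalizability.* The closest work is [WJ], whose 1-RSDC theorem we use in Section 5. Ding, Li and Zhang [DLZ] compare the $d$-RSDC property with several related notions. These results concern existence and do not give a trade-off between $d$ and conditioning.

*Tensor rank and dilations.* The number $\lfloor3n/2\rfloor$ is the classical maximal rank of an $n\times n$ pencil [J]. It is also well known that the terms of real low-rank approximations can diverge [dSL]. Theorem 1 gives the worst-case rate of this divergence for symmetric pencils. Passer, Shalit and Solel [PSS] proved that $m$ Hermitian contractions have commuting Hermitian dilations of norm $\sqrt m$, and that this is optimal. Their bound on the size of the dilation is $2n^3(m+1)+1$.

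*Conditioning of eigenproblems.* Every complex matrix has a polynomially conditioned eigenbasis after a small perturbation [BKMS], with no added dimensions. In our setting the basis must be real, so nonreal eigenvalues have to be moved to the real line. This resembles pole placement, whose sensitivity is analyzed in [MX]. Other classical tools are credited where we use them.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the least singular value, and $\operatorname{cond}(P)=\|P\|\|P^{-1}\|$. A bar denotes entrywise conjugation. The letters $c,C$ denote positive absolute constants. On the open unit disc $\mathbb D$ we use the pseudohyperbolic metric $\rho(z,w)=|z-w|/|1-\bar zw|$.

## 2 Preliminaries

Absorbing $|\zeta_j|^{1/2}$ into $\ell_j$, we may write any decomposition as
$$Z=LUL^\top,\qquad G=LL^\top,\tag{3}$$
with $L$ real and $U$ diagonal and unitary.

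**Observation 1.**

(a) Every decomposition of $Z$ has cost at least $\|Z\|$.

(b) Length and cost are subadditive. For real $X$, passing from $Z$ to $X^\top ZX$ preserves the length and multiplies the cost by at most $\|X\|^2$.

(c) A decomposition of length at most $n+d$ becomes a $d$-decomposition of a nearby matrix after we append zero terms and perturb the vectors arbitrarily little.

(d) Suppose $A'+\mathrm iB'$ has a decomposition of length $N$ and cost $\kappa$, and $\operatorname{rank}(A-A')+\operatorname{rank}(B-B')\le s$. Then $A+\mathrm iB$ has one of length at most $N+s$ and cost at most $3\kappa+\|A\|+\|B\|$.

For (d), append the spectral decompositions of $A-A'$ and $B-B'$.

A *$d$-lifting* of $Z$ consists of a complex symmetric $\hat Z$ of size $n+d$ with leading block $Z$, and a real invertible $P$ with $P^\top\hat ZP$ diagonal. The first $n$ rows of $P^{-\top}$ form a matrix whose columns are the vectors of a $d$-decomposition. Every $d$-decomposition arises in this way.

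**Lemma 1.** *(i) Every $d$-lifting of $Z$ satisfies $\kappa_{2d}(Z)\le3\operatorname{cond}(P)^2\|Z\|$.*

*(ii) Let $0<\delta\le1\le\kappa$. If $Z$ has a $d$-decomposition of cost at most $\kappa$, then some $Z'$ within $\delta$ of $Z$ has a $d$-lifting with $\|\hat Z\|\le\kappa$ and $\operatorname{cond}(P)\le3\kappa/\delta$.*

*Proof.* (i) After scaling, $Z=LDL^\top$ with $D$ diagonal and the singular values of $L$ in $[1,\operatorname{cond}(P)]$. Let $\Pi$ be the orthogonal projection onto the row space of $L$. Then $\|\Pi D\Pi\|\le\|Z\|$ and $\operatorname{rank}(D-\Pi D\Pi)\le2d$. Hence only $s\le2d$ entries of $D$ exceed $\|Z\|$ in modulus.

The other terms have total cost at most $\operatorname{cond}(P)^2\|Z\|$. The $s$ exceptional terms therefore sum to a matrix of norm at most $(1+\operatorname{cond}(P)^2)\|Z\|$. Apply Theorem 2 below on the span of their vectors. It replaces them by at most $s+d$ terms with the same span and with cost equal to the norm of their sum.

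(ii) In (3), raise the singular values of $L$ to at least $\delta/(3\sqrt\kappa)$. This changes $Z$ by at most $\delta$. Append $d$ mutually orthogonal rows of length $\sqrt\kappa$ that are orthogonal to the existing rows. Call the result $P^{-\top}$ and set $\hat Z=P^{-\top}UP^{-1}$. ∎

We call $Z$ *regular* if $\det(Z-w\bar Z)$ is not identically zero. Its $n$ zeros on the Riemann sphere are the *roots* of $Z$. They are symmetric under $w\mapsto1/\bar w$, so at most $n/2$ of them lie in $\mathbb D$. Roots on the unit circle correspond to real eigenvalues of the pair.

## 3 Diagonalization with $\lfloor n/2\rfloor$ additional variables

In this section we show that $\lfloor n/2\rfloor$ additional variables are as good as arbitrarily many. For $G\in\mathbb S^n$, define
$$M(G)=\begin{pmatrix}G+A&B\\B&G-A\end{pmatrix}.$$
The next lemma is a symmetric form of Halmos's unitary dilation [H].

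**Lemma 2.** *The weight $G$ of any decomposition of $Z$ satisfies $M(G)\succeq0$. Conversely, if $M(G)\succeq0$, then $Z$ has a decomposition of weight $G$ and length $\operatorname{rank}M(G)$.*

*Proof.* A term $\zeta\ell\ell^\top$ contributes
$$\begin{pmatrix}|\zeta|+\operatorname{Re}\zeta&\operatorname{Im}\zeta\\\operatorname{Im}\zeta&|\zeta|-\operatorname{Re}\zeta\end{pmatrix}\otimes\ell\ell^\top\succeq0$$
to $M(G)$. This proves the first claim.

If $M(G)\succeq0$, then $G\succeq0$ and $\ker G\subseteq\ker A\cap\ker B$. We may thus assume $G\succ0$. Take a Takagi factorization $G^{-1/2}ZG^{-1/2}=Y\Sigma Y^\top$, with $Y$ unitary and $\Sigma=\operatorname{Diag}(\sigma_j)\succeq0$ [HJ]. After congruence by $I_2\otimes G^{-1/2}$, the matrix $M(G)$ has eigenvalues $1\pm\sigma_j$. Hence $\Sigma=I_{n-s}\oplus\Sigma_0$, where $\Sigma_0\prec I_s$ and $n+s=\operatorname{rank}M(G)$.

Set $D=(I-\Sigma_0^2)^{1/2}$. The matrix
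$$(Y\oplus I_s)\left(I_{n-s}\oplus\begin{pmatrix}\Sigma_0&D\\D&-\Sigma_0\end{pmatrix}\right)(Y\oplus I_s)^\top$$
is symmetric and unitary, so its real and imaginary parts commute. It therefore equals $OUO^\top$ with $O$ real orthogonal and $U$ diagonal unitary. Now $L=G^{1/2}(I_n\ \ 0)O$ satisfies (3). ∎

**Theorem 2.** *If $M(G)\succeq0$, then $Z$ has an $\lfloor n/2\rfloor$-decomposition of weight $G'\preceq G$. In particular, $\kappa_d(Z)=\|Z\|$ for all $Z$ and all $d\ge\lfloor n/2\rfloor$.*

*Proof.* We use rank reduction, as in semidefinite programming [P]. Let $n'=\operatorname{rank}G$, work on the range of $G$, and suppose $\operatorname{rank}M(G)>3n'/2$. Then $\dim\ker M(G)<n'/2$. So some $v\ne0$ is orthogonal to both $x$ and $y$ for every $(x,y)\in\ker M(G)$.

The matrix $I_2\otimes vv^\top$ vanishes on $\ker M(G)$. Replace $G$ by $G-tvv^\top$, with $t$ maximal subject to $M(G-tvv^\top)\succeq0$. This lowers the rank of $M(G)$.

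After at most $2n$ steps, we have $\operatorname{rank}M(G)\le3n'/2$ for the current $n'=\operatorname{rank}G$. Apply Lemma 2, and complete its vectors to a spanning set using $n-n'$ terms with coefficient zero. The length is at most $n+\lfloor n'/2\rfloor$. For the last claim, start from $G=\|Z\|I$ and use Observation 1(a). ∎

This proves both upper bounds of Theorem 1 when $q=1$.

## 4 Diagonalization with fewer additional variables

We will divide the roots in $\mathbb D$ into $d$ groups and spend one variable on each group. Such a grouping is used in [WJ, Theorem 5]. We need a construction for one group whose cost we can compute, and a perturbation that separates the roots.

### 4.1 One group of roots

The nodes and weights in the next proof are those of a Clark measure [Cl].

**Lemma 3.** *Let $z_1,\dots,z_k\in\mathbb D$ be distinct, let $y_1,\dots,y_k\in\mathbb C^n$, and set $\Delta_i=\prod_{j\ne i}\rho(z_i,z_j)$. Then $\sum_i(z_iy_iy_i^\top+\bar y_i\bar y_i^\top)$ has a decomposition of length $2k+1$ with*
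$$\operatorname{tr}G\le4k\sum_i\|y_i\|^2/\Delta_i.$$

*Proof.* Let $p(s)=\prod_i(s-z_i)$, $p_*(s)=\prod_i(1-\bar z_is)$, $b=p/p_*$, and $\Theta(s)=sb(s)^2$. Since $\Theta$ is a Blaschke product of degree $2k+1$, the equation $\Theta=1$ has $2k+1$ distinct solutions $s_a$. They lie on the unit circle, and $m_a=1/(s_a\Theta'(s_a))$ is positive. Define
$$\zeta_a=s_ab(s_a),\qquad u_{ai}=\frac{\sqrt{m_a}\,\zeta_a}{s_a-z_i}.$$
Then $\zeta_a^2=s_a$ and $\bar u_{ai}=\sqrt{m_a}\,\zeta_a/(1-\bar z_is_a)$. We claim that
$$\sum_a\zeta_au_{ai}u_{aj}=z_ib'(z_i)\mathbf 1_{i=j},\qquad\sum_a\bar\zeta_au_{ai}u_{aj}=b'(z_i)\mathbf 1_{i=j},$$
$$\sum_a\zeta_au_{ai}\bar u_{aj}=0,\qquad\sum_a|u_{ai}|^2=\frac1{1-|z_i|^2}.$$

Put $Q=sp^2-p_*^2$, a polynomial of degree $2k+1$ with zeros $s_a$. The four sums are, in order, the sums of the residues at the $s_a$ of
$$\frac{spp_*}{Q(s-z_i)(s-z_j)},\quad\frac{pp_*}{Q(s-z_i)(s-z_j)},\quad\frac{spp_*}{Q(s-z_i)(1-\bar z_js)},\quad\frac{p_*^2}{Q(s-z_i)(1-\bar z_is)}.$$
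Each function is $O(s^{-2})$ at infinity, so its residues sum to zero. The first two have a further pole only when $i=j$. It lies at $z_i$, with residues $-z_ib'(z_i)$ and $-b'(z_i)$ respectively. The third has no further pole. The fourth has one at $z_i$, with residue $-1/(1-|z_i|^2)$. This proves the claim.

Set $v_{ai}=u_{ai}/\sqrt{b'(z_i)}$ and $\ell_a=2\operatorname{Re}\sum_iv_{ai}y_i$. The first three identities show that $\sum_a\zeta_a\ell_a\ell_a^\top$ is the required matrix. Since $(1-|z_i|^2)|b'(z_i)|=\Delta_i$, the fourth gives $\sum_a|v_{ai}|^2=1/\Delta_i$. The trace bound follows by Cauchy–Schwarz. ∎

### 4.2 Separating the roots

Call a pair $(Z_1,Z_2)$ of complex symmetric matrices *simple* if the binary form $\det(sZ_1+tZ_2)$ is nonzero and has no repeated factor. Eigenvectors for distinct eigenvalues are orthogonal with respect to both forms. A simple pair therefore has an expansion
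$$(Z_1,Z_2)=\sum_{j=1}^n(\alpha_j,\beta_j)\,y_jy_j^\top,\qquad|\alpha_j|^2+|\beta_j|^2=1,\tag{4}$$
where the $y_j$ form a basis and the summands are unique. Let $x_j$ be the dual basis, so that $y_i^\top x_j=\mathbf 1_{i=j}$. Let $g_{ij}=|\alpha_i\beta_j-\alpha_j\beta_i|\le1$ be the chordal distance between $z_i=\alpha_i/\beta_i$ and $z_j=\alpha_j/\beta_j$.

We apply this to $(Z,\bar Z)$, for which the $z_j$ are the roots of $Z$. Assume $n\ge2$. Let $r(Z)$ be the Frobenius distance from $(Z,\bar Z)$ to the complex symmetric pairs that are not simple.

It is classical that an ill-conditioned eigenvalue signals a nearby multiple eigenvalue [Wi]. To obtain the exact exponent in (1), we need a version that couples the conditioning to the gaps.

**Lemma 4.** *Suppose $\|Z\|\le2$ and $r(Z)>0$, and set $\theta=32/r(Z)$. Then for all $i\ne j$,*
$$\max\{1,\|x_i\|^2,\|y_i\|^2\}\le\theta g_{ij}.\tag{5}$$

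*Proof.* A unitary change of the coordinates $(\alpha,\beta)$ preserves simplicity, the distance $r=r(Z)$, and all $g_{ij}$. Use one to make every $\alpha_l$ nonzero and $|\alpha_j|$ arbitrarily close to $1$. Call the resulting pair $(Z_1,Z_2)$, and put $\lambda_l=\beta_l/\alpha_l$ and $v=\bar x_i/\|x_i\|$. Then
$$\det(\lambda Z_1-Z_2-tvv^\top)=\det(\lambda Z_1-Z_2)\,(1-tf(\lambda)),\qquad f(\lambda)=\sum_l\frac{(v^\top x_l)^2}{\alpha_l(\lambda-\lambda_l)}.$$

For complex $|t|<r$, this polynomial in $\lambda$ has $n$ distinct zeros. They are holomorphic functions $\lambda_l(t)$ with $\lambda_l(0)=\lambda_l$, and $\lambda_i'(0)=\|x_i\|^2/\alpha_i$. The identity $(1/f)(\lambda_i(t))=t$ holds near $0$ and hence on the whole disc. Thus $\lambda_i(\cdot)$ is injective.

It also omits the value $\lambda_j$. If $\lambda_j$ is a pole of $f$, then $\lambda_i(t)=\lambda_j$ would force $t=0$. Otherwise $\lambda_j(t)\equiv\lambda_j$, and the zeros are distinct.

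Koebe's one-quarter theorem now gives $|\lambda_i-\lambda_j|\ge r\|x_i\|^2/(4|\alpha_i|)$. Since $g_{ij}=|\alpha_i\alpha_j||\lambda_i-\lambda_j|$, letting $|\alpha_j|\to1$ yields $8\|x_i\|^2\le\theta g_{ij}$.

Finally, in the original coordinates $y_i=(\bar\alpha_iZ+\bar\beta_i\bar Z)x_i$. Hence $\|y_i\|^2\le8\|x_i\|^2$ and $1\le\|x_i\|\|y_i\|\le8\|x_i\|^2$. ∎

**Lemma 5.** *For every $Z$ and $\delta>0$, there is $Z'$ with $\|Z'-Z\|\le\delta$ and $r(Z')\ge\delta/(6n^4)$.*

*Proof.* The discriminant $\psi(A,B)$ of $\det(sA+tB)$ is a nonzero real polynomial of degree $D\le2n^2$. Let $\xi=(A',B')$ maximize $|\psi|$ over the real Frobenius ball of radius $\delta$ about $(A,B)$, and set $Z'=A'+\mathrm iB'$.

Kellogg's inequality [K] states that on such a ball, the gradient of a real polynomial of degree at most $D$ is bounded by $D^2/\delta$ times the maximum modulus of the polynomial. Apply it repeatedly to the terms of the Taylor expansion. For real pairs $h_1,h_2$, we obtain
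$$|\psi(\xi+h_1+\mathrm ih_2)-\psi(\xi)|\le\big(e^{D^2(\|h_1\|_F+\|h_2\|_F)/\delta}-1\big)|\psi(\xi)|.$$
So $\psi$ can vanish at $\xi+h_1+\mathrm ih_2$ only if $\|h_1\|_F+\|h_2\|_F\ge\delta\log2/D^2\ge\delta/(6n^4)$. The corresponding perturbation of $(Z',\bar Z')$ has Frobenius norm $(2\|h_1\|_F^2+2\|h_2\|_F^2)^{1/2}$, which is at least this sum. ∎

### 4.3 The upper bound in (1)

Suppose $\|Z\|\le2$ and $r(Z)>0$, and let $z_1,\dots,z_k$ be the roots in $\mathbb D$. Conjugating (4) and swapping its two components permutes the summands. A root on the unit circle therefore has $y_j$ proportional to a real vector, and contributes one term of cost at most $\theta$. The roots $z_i$ and $1/\bar z_i$ together contribute
$$\alpha_iy_iy_i^\top+\bar\beta_i\bar y_i\bar y_i^\top.$$
This has the form in Lemma 3, with vector $\sqrt{\beta_i}\,y_i$.

Partition $\{1,\dots,k\}$ into at most $d$ groups, and let $S(i)$ be the group containing $i$. Applying Lemma 3 to each group gives at most $n+d$ terms in total. Their vectors span $\mathbb R^n$ because $Z$ is regular. Hence
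$$\kappa_d(Z)\le(n-2k)\theta+4\sum_{i=1}^k\frac{|S(i)|\,\|y_i\|^2}{\prod_{j\in S(i)\setminus\{i\}}\rho(z_i,z_j)}.\tag{6}$$

*Proof of the upper bound in (1).* By Theorem 2 we may assume $q\ge2$. Replace $Z$ by the matrix from Lemma 5, so that $\theta\le192n^4/\delta$. Choose groups of size at most $q$.

We have $\rho(z_i,z_j)\ge g_{ij}$, because $|1-\bar z_iz_j|^2\le(1+|z_i|^2)(1+|z_j|^2)$. If $|S(i)|\ge2$, use (5) to bound one factor of the product in (6) below by $\|y_i\|^2/\theta$ and the others by $1/\theta$. If $|S(i)|=1$, use $\|y_i\|^2\le\theta$. In both cases the $i$th summand is at most $q\theta^{q-1}$. Thus
$$\kappa_d(Z)\le2qn\theta^{q-1}\le(4n\theta)^{q-1}.\qquad∎$$

## 5 A bound independent of the dimension

As $n$ grows, the roots cannot stay uniformly separated, so (2) needs another argument. We start from an arbitrarily ill-conditioned diagonalization. We show that its badly scaled directions nearly form a subspace on which both forms vanish. We then rebuild the diagonalization on that subspace and its dual.

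Throughout this section, fix $0<\eta\le1/2$ and an integer $p\ge1$, and set $k=\lceil(n+1)/p\rceil$. Call a number or a linear map *moderate* if its norm is at most $\eta^{-Ck}$ for an absolute constant $C$.

**Proposition 1.** *Let $J,B\in\mathbb S^n$ with $J^2=I$ and $\|B\|\le1$. There is $B'\in\mathbb S^n$ with $\|B'-B\|\le4\eta$ such that $J+\mathrm iB'$ has a decomposition of length at most $n+8p+13$ and moderate cost.*

### 5.1 Isolating the badly scaled directions

**Lemma 6.** *Let $J,B,\tilde B\in\mathbb S^{n+1}$ with $J^2=I$, $\|B\|\le1$, and $\operatorname{rank}(B-\tilde B)\le2$. Suppose $\{J,\tilde B\}$ is SDC. Then there are orthonormal coordinates $(x,y,z,w)$ and a symmetric $B^\flat$ such that:*

1. *The forms of $J$ and $B^\flat$ are $\mathsf a+w^\top J_1w$ and $\mathsf b$, where*
$$\mathsf a=2x^\top y+z^\top J_0z,\qquad\mathsf b=2x^\top Fy+z^\top B_0z+2z^\top Ey+y^\top Dy.\tag{7}$$
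*Here $J_0^2=I$, $J_1^2=I$, and $F,B_0,E,D$ have norm at most $1$.*
2. *$B-B^\flat$ is the sum of a symmetric matrix of norm at most $2\eta$ and one of rank at most $4p+8$.*
3. *$J_0+\mathrm iB_0$ has a decomposition of length at most $\dim z+4$ and moderate cost.*

*Proof.* Write $J=LSL^\top$ and $\tilde B=L\Lambda L^\top$, with $L$ invertible, $S$ and $\Lambda$ diagonal, and $S^2=I$. Set $H=LL^\top$. Since $J=J^{-1}$, we have $HJ=LSL^{-1}$. Hence
$$HJH=J,\qquad HJ\tilde BJH=\tilde B.\tag{8}$$
In particular, $J$ exchanges the eigenspaces of $H$ for reciprocal eigenvalues.

One of the $k$ intervals $(\eta^{-i},\eta^{-i-1}]$, $0\le i<k$, contains at most $p$ eigenvalues of $H$. Call it $(\tau,\tau/\eta]$. Let $X,V,Y$ be the spectral subspaces of $H$ for
$$(0,\eta/\tau),\qquad[1/\tau,\tau],\qquad(\tau/\eta,\infty).$$
Let $W$ be the orthogonal complement of their sum. Then $\dim W\le2p$, $JY=X$, and $J$ preserves $V$ and $W$. Choose orthonormal coordinates $y,z,w$ on $Y,V,W$, and carry those on $Y$ to coordinates $x$ on $X$ using $J$. Obtain $B^\flat$ from $B$ by zeroing the $XX$, $XV$ and $VX$ blocks and all blocks involving $W$. This gives the first claim.

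For the second, let $P_X,P_V$ be the orthogonal projections, and define
$$\Pi(T)=P_XT(P_X+P_V)+P_VTP_X,\qquad B^\sharp=HJBJH.$$
We have $\|HP_X\|\le\eta/\tau$ and $\|H(P_X+P_V)\|\le\tau$, so $\|\Pi(B^\sharp)\|\le2\eta$. By (8), $\operatorname{rank}(B-B^\sharp)\le4$, so $\Pi(B)-\Pi(B^\sharp)$ has rank at most $8$. The blocks involving $W$ form a matrix of rank at most $4p$. This proves the second claim.

For the third, let a subscript $0$ denote compression to $V$. Since $H$ and $J$ preserve $V$, the identities (8) hold for $H_0,J_0,\tilde B_0$. They imply that $H_0^{1/2}J_0H_0^{1/2}=J_0$, and that
$$\Gamma=H_0^{-1/2}\tilde B_0H_0^{-1/2}$$
commutes with $J_0$. Apply $H_0^{1/2}$ to a common orthonormal eigenbasis of $J_0$ and $\Gamma$. We obtain
$$J_0+\mathrm i\tilde B_0=\sum_j(\pm1+\mathrm i\gamma_j)\ell_j\ell_j^\top,\qquad\sum_j\ell_j\ell_j^\top=H_0\preceq\tau I,$$
where the $\gamma_j$ are the eigenvalues of $\Gamma$.

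The matrix $\Gamma$ differs by rank at most $2$ from a matrix of norm at most $\tau$. Thus at most two $\gamma_j$ exceed $\tau$ in modulus. Replace these by zero. The resulting decomposition has cost at most $2\tau^2$, and its imaginary part differs from $B_0$ by rank at most $4$. Observation 1(d) finishes the proof. ∎

### 5.2 Rebuilding the diagonalization

The first step below uses the staircase form from control theory [VD].

**Lemma 7.** *Consider the forms (7), with $x,y\in\mathbb R^{hp}$ and $1\le h\le k$. After changing $F$ by at most $\eta$ in norm, we can write*
$$\mathsf a+\mathrm i\mathsf b=z'^\top(J_0+\mathrm iB_0)z'+\sum_{a=1}^h2(1+\mathrm it_a)\,\omega_a^\top\xi_a+\mathrm i\mathsf e.$$
*Here $t_a=a/h$, the real form $\mathsf e$ has rank at most $2p$, and $z'$ and $\omega_a,\xi_a\in\mathbb R^p$ are moderate real linear functions of $(x,y,z)$.*

*Proof.* **Step 1: reducing $F$ to a shift.** Inductively choose nested subspaces $\mathcal K_i$ of dimension $ip$ with $F\mathcal K_i\subseteq\mathcal K_{i+1}$. Let the columns of $Q_i$ be an orthonormal basis of $\mathcal K_i\cap\mathcal K_{i-1}^\perp$, where $\mathcal K_0=0$, and put $F_{ji}=Q_j^\top FQ_i$. Raise the singular values of each $F_{i+1,i}$ to at least $\eta$. These blocks lie in distinct block rows and columns, so $F$ changes by at most $\eta$.

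The matrix $S=(Q_1,FQ_1,\dots,F^{h-1}Q_1)$ has norm at most $2^h$. Moreover,
$$Q_{i+1}=\Big(FQ_i-\sum_{j\le i}Q_jF_{ji}\Big)F_{i+1,i}^{-1}.$$
By induction, $Q_i=\sum_{s<i}F^sQ_1C_{si}$ for some $p\times p$ matrices $C_{si}$. The numbers $c_i=\sum_{j\le i}\sum_s\|C_{sj}\|$ satisfy $c_1=1$ and $c_{i+1}\le(1+2/\eta)c_i$. Thus $S$ is invertible and $\|S^{-1}\|\le(3/\eta)^h$.

Rename $S^\top x$ and $S^{-1}y$ as $x$ and $y$, and split them into blocks $x_i,y_i\in\mathbb R^p$. Write $\equiv$ for equality up to a form $y_h^\top(\text{linear function})$. Any such form has rank at most $2p$. The expression for $\mathsf a$ is unchanged, and
$$\mathsf b\equiv2\sum_{i<h}x_{i+1}^\top y_i+z^\top B_0z+2\sum_iz^\top E_iy_i+y^\top Dy$$
for new moderate matrices $E_i$ and $D$.

**Step 2: removing the cross terms.** Define $R=(R_1,\dots,R_h)$ by $R_1=0$ and $R_{i+1}=J_0(B_0R_i-E_i)$. This matrix is moderate. Set
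$$z'=z+Ry,\qquad x'=x-R^\top J_0z'+\tfrac12R^\top J_0Ry.$$
Then $\mathsf a=2x'^\top y+z'^\top J_0z'$. For $i<h$, the coefficient coupling $z'$ to $y_i$ in $\mathsf b$ is $2(J_0R_{i+1}-B_0R_i+E_i)=0$. Therefore
$$\mathsf b\equiv2\sum_{i<h}x_{i+1}'^\top y_i+z'^\top B_0z'+\sum_{i,j<h}y_i^\top D'_{ij}y_j$$
with $D'$ symmetric and moderate.

**Step 3: removing $D'$.** Consider the block equations
$$\Omega_{i+1,j}-\Omega_{i,j+1}=D'_{ij}\qquad(i,j<h).$$
Setting the first block row and last block column of $\Omega$ to zero determines a moderate solution recursively. Since $D'$ is symmetric, $-\Omega^\top$ is also a solution. By averaging, we may take $\Omega$ skew-symmetric. With $u=x'+\Omega y$, we get
$$\mathsf a=2\sum_iu_i^\top y_i+z'^\top J_0z',\qquad\mathsf b\equiv2\sum_{i<h}u_{i+1}^\top y_i+z'^\top B_0z'.$$

**Step 4: interpolation.** Set $\xi_a=\sum_it_a^{i-1}y_i$, and define $\omega_a$ by $u_i=\sum_at_a^{i-1}\omega_a$ for $1\le i\le h$. The absolute values of the coefficients of the $a$th Lagrange polynomial for the nodes $t_1,\dots,t_h$ sum to at most
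$$\frac{(2h)^{h-1}}{(a-1)!\,(h-a)!}\le(4e)^h.$$
So the $\omega_a$ are moderate. Finally,
$$\sum_a\omega_a^\top\xi_a=\sum_iu_i^\top y_i,\qquad\sum_at_a\omega_a^\top\xi_a\equiv\sum_{i<h}u_{i+1}^\top y_i.\qquad∎$$

### 5.3 Proof of (2)

*Proof of Proposition 1.* Perturb $B$ by at most $\eta$, keeping $\|B\|\le1$, so that $JB$ has simple eigenvalues. By [WJ, Theorem 4 and Algorithm 2], there are then $\gamma\in\mathbb R^n$ and $\beta\in\mathbb R$ such that
$$\begin{pmatrix}J&0\\0&1\end{pmatrix}\quad\text{and}\quad\tilde B=\begin{pmatrix}B&\gamma\\\gamma^\top&\beta\end{pmatrix}$$
are SDC. We need no bound on $\gamma$ or $\beta$. Apply Lemma 6 to $J\oplus1$, $B\oplus0$ and $\tilde B$.

If $\dim y>0$, add fewer than $p$ coordinates to each of $x$ and $y$ so that their dimension is a multiple $hp$ of $p$. Extend $F,E,D$ by zeros and apply Lemma 7. Each product of two linear forms is a difference of two squares. Apart from $\mathsf e$, we thus obtain a decomposition of $\mathsf a+w^\top J_1w+\mathrm i\mathsf b$ with moderate cost and length at most
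$$2hp+(\dim z+4)+\dim w\le n+2p+5.$$

Restrict to the original $n$ variables. The real part is now $J$. The imaginary part differs from the original $B$ by a matrix of norm at most $\eta+2\eta+\eta$, plus a matrix of rank at most $(4p+8)+2p$. Observation 1(d) removes the latter using $6p+8$ more terms. ∎

*Proof of (2).* We may assume $q\ge2$. Let $\|Z\|\le1$, so that $\|A\|,\|B\|\le1$, and put $\epsilon=\delta/2$. Move the eigenvalues of $A$ by at most $\epsilon$ so that their moduli lie in $[\epsilon,1]$. Write the result as $RJR$, with $R\succ0$, $\epsilon I\preceq R^2\preceq I$ and $J^2=I$.

Apply Proposition 1 to $J$ and $\epsilon R^{-1}BR^{-1}$, with
$$\eta=\delta^2/32,\qquad p=\lfloor(d-13)/8\rfloor\ge d/28.$$
Divide the imaginary parts of the coefficients by $\epsilon$, and multiply the vectors by $R$. This gives a decomposition of length at most $n+d$ and cost at most $\epsilon^{-1}\eta^{-Ck}$. The decomposed matrix is within $\epsilon+4\eta/\epsilon=3\delta/4$ of $Z$, so Observation 1(c) applies. Since $n+1\le2qd+2$, we have $k=O(q-1)$, and (2) follows. ∎

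## 6 Obstructions to well-conditioned diagonalization

Our lower bounds rest on one fact: a $d$-decomposition encodes all roots in $\mathbb D$ in a $d\times d$ analytic function with bounded Taylor coefficients.

**Lemma 8.** *Suppose $Z$ is regular and has a $d$-decomposition of cost $\kappa$. Then there is a $d\times d$ matrix function $\Phi(w)=\sum_{s\ge0}\Phi_sw^s$ with all $\|\Phi_s\|\le1$ such that:*

1. *The zeros of $\det\Phi$ in $\mathbb D$ are the roots of $Z$ in $\mathbb D$, with multiplicity.*
2. *For all $w\in\mathbb D$, $\ \sigma_{\min}(\Phi(w))\ge\sigma_{\min}(Z-w\bar Z)/(8\kappa)$.*

*Proof.* In (3), regularity implies $G\succ0$. Complete the orthonormal rows of $V=G^{-1/2}L$ to a real orthogonal matrix $\binom VW$. Put $D=U-w\bar U$ and
$$\Phi(w)=WD^{-1}W^\top=\sum_{s\ge0}w^s\,W\bar U^{2s+1}W^\top.$$
Let $D_{ij}$ be the blocks of $\binom VW D\binom VW^\top$. They have norm at most $2$, and $D_{11}=G^{-1/2}(Z-w\bar Z)G^{-1/2}$. The Schur complement formulas give $\det\Phi=\det D_{11}/\det D$, which proves the first claim. Away from the roots, they also give $\Phi^{-1}=D_{22}-D_{21}D_{11}^{-1}D_{12}$. Hence
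$$\|\Phi^{-1}\|\le2+4\|D_{11}^{-1}\|\le8\|D_{11}^{-1}\|\le\frac{8\kappa}{\sigma_{\min}(Z-w\bar Z)}.\qquad∎$$

### 6.1 Worst-case pairs

*Proof of the lower bound in (1).* Let $k=\lfloor n/2\rfloor$ and $v_j=(e_{2j-1}+\mathrm ie_{2j})/\sqrt2$. Set $Z_0=\sum_{j\le k}v_jv_j^\top$, adding $e_ne_n^\top$ if $n$ is odd. Then $\|Z_0\|=1$. The singular values of $Z_0-w\bar Z_0$ lie in $\{1,|w|,|1-w|\}$, and the only root in $\mathbb D$ is $0$, with multiplicity $k$.

Let $\|Z-Z_0\|\le\delta$. On the circle $|w|=4\delta\le1/2$, we have $\sigma_{\min}(Z-w\bar Z)\ge2\delta$. The same holds along the segment from $Z_0$ to $Z$. So $Z$ has exactly $k$ roots inside this circle.

Take a $d$-decomposition of $Z$ of cost $\kappa$, and let $\Psi(w)=\sum_{s<q}\Phi_sw^s$. On the circle,
$$\|\Phi-\Psi\|\le2(4\delta)^q,\qquad\sigma_{\min}(\Phi)\ge\frac{\delta}{4\kappa}.$$
Suppose $2(4\delta)^q<\delta/(4\kappa)$. Then every convex combination of $\Phi$ and $\Psi$ is invertible on the circle. By the argument principle, $\det\Psi$ is a nonzero polynomial with $k$ zeros inside it. But its degree is at most $d(q-1)<k$, a contradiction. Hence $\kappa\ge(4\delta)^{-(q-1)}/32$. ∎

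This completes the proof of Theorem 1.

### 6.2 Individual pairs

**Proposition 2.** *Let $n\ge2$, and let $Z$ be regular with roots $z_1,\dots,z_k$ in $\mathbb D$. For every $w\in\mathbb D$ that is not a root,*
$$\kappa_d(Z)\ge\frac{(1-|w|)\,\sigma_{\min}(Z-w\bar Z)}{32n}\prod_{j=1}^k\rho(w,z_j)^{-1/d}.$$

*Proof.* Put $R=1-1/n$. On the circle $\{w':\rho(w',w)=R\}$, we have $1-|w'|\ge(1-|w|)/(2n)$, and so $\|\Phi(w')\|\le2n/(1-|w|)$. Move $w$ to the origin by a disc automorphism and apply Jensen's formula. This gives
$$|\det\Phi(w)|\le\Big(\frac{2n}{1-|w|}\Big)^d\prod_{j=1}^k\frac{\rho(w,z_j)}R.$$
Roots outside the circle may be included because their factors are at least $1$. Now use $R^{-k}\le2$, $\sigma_{\min}(\Phi)\le|\det\Phi|^{1/d}$, and Lemma 8. ∎

Together with (6), this determines $\kappa_d(Z)$ up to factors polynomial in $n$ and $1/r(Z)$. The governing quantity is Carleson's interpolation constant [Ca],
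$$\Delta(Z)=\min_{i\le k}\prod_{j\le k,\ j\ne i}\rho(z_i,z_j).$$

**Theorem 3.** *Suppose $\|Z\|\le1$, $r(Z)>0$, and $Z$ has a root in $\mathbb D$. Let $\theta=32/r(Z)$. Then for every $d\ge1$,*
$$c\,n^{-3}\theta^{-4}\,\Delta(Z)^{-1/d}\le\kappa_d(Z)\le n^2\theta\,\Delta(Z)^{-1/d}.$$

*Proof.* Assign the number $-\log\rho(z_i,z_j)$ to each pair of roots in $\mathbb D$. Choose a partition into $d$ possibly empty groups that minimizes the sum over pairs in the same group. Moving one root cannot lower this sum. So the sum from each root to its own group is at most $1/d$ of its sum to all roots. Every product in (6) is then at least $\Delta(Z)^{1/d}$. The upper bound follows from (5) and $n-2k+4k^2\le n^2$.

For the lower bound, let $i$ attain the minimum in $\Delta(Z)$. By (5), all chordal gaps are at least $1/\theta$. The gap between $z_i$ and $1/\bar z_i$ is $(1-|z_i|^2)/(1+|z_i|^2)$, so $1-|z_i|\ge1/(2\theta)$.

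Choose $w$ with $|w-z_i|=1/(4n\theta^2)$. Then $1-|w|\ge1/(4\theta)$ and $\rho(w,z_i)\le1/(2n\theta)$. For $j\ne i$, the triangle inequality gives $\rho(w,z_j)\le(1+1/n)\rho(z_i,z_j)$. Thus $\prod_j\rho(w,z_j)\le e\Delta(Z)$.

Finally, $w$ has chordal distance at least $1/(8n\theta^2)$ from each of the $n$ roots. By (4) and (5),
$$\|(Z-w\bar Z)^{-1}\|\le\sum_{j=1}^n\frac{\|x_j\|^2}{|\alpha_j-w\beta_j|}\le8n^2\theta^3.$$
Substitute these estimates into Proposition 2. ∎

### 6.3 Random pairs

Exponential ill-conditioning is also the typical behavior.

**Proposition 3.** *Let $A,B$ be independent matrices from the Gaussian orthogonal ensemble, with density proportional to $\exp(-n\operatorname{tr}A^2/4)$. With probability tending to one, for all $d\ge1$,*
$$\kappa_d(A+\mathrm iB)\ge n^{-3}\,2^{(1/2-o(1))n/d}.$$

*Proof.* We use two standard facts. First, $n^{-1}\log|\det A|\to-1/2$ in $L^1$; see [BL]. Second, by the Jacobian of the Takagi factorization [Hua], the squared singular values of $Z$ have density proportional to
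$$\prod_{i<j}|s_i-s_j|\ e^{-n\sum_is_i/4}\quad\text{on }[0,\infty)^n.$$

Translating all $s_i$ shows that $\Pr(\sigma_{\min}(Z)^2>t)=e^{-n^2t/4}$. Hence $\sigma_{\min}(Z)\ge32/n^2$ with probability tending to one. The same density is that of the spectrum of $(2/n)XX^\top$, for a standard real Gaussian $n\times(n+1)$ matrix $X$. So $|\det Z|^2$ is distributed as $(2/n)^n\prod_{j=2}^{n+1}\chi_j^2$, with independent factors. It follows that $n^{-1}\log|\det Z|\to(\log2-1)/2$ in probability.

For $|w|=1$, the matrix $Z-w\bar Z$ is a unimodular multiple of $2(A\cos\phi+B\sin\phi)$ for some $\phi$. The latter is distributed as $2A$. By Jensen's formula and Fubini's theorem,
$$\frac1n\sum_{z_j\in\mathbb D}\log\frac1{|z_j|}=\frac1{2\pi n}\int_0^{2\pi}\log|\det(Z-e^{\mathrm it}\bar Z)|\,dt-\frac1n\log|\det Z|\longrightarrow\frac{\log2}2$$
in probability. Apply Proposition 2 at $w=0$. ∎

Since $\|Z\|=O(1)$ with high probability, Lemma 1(i) transfers this bound to the change of basis. If $d=o(n/\log n)$, then with high probability every $d$-lifting of a Gaussian pair has superpolynomial $\operatorname{cond}(P)$.

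## 7 More than two forms

For a decomposition $A_i=\sum_j\mu_{ij}\ell_j\ell_j^\top$ of an $m$-tuple, define the weight as $\sum_j\max_i|\mu_{ij}|\,\ell_j\ell_j^\top$ and the cost as its norm. For matrices of norm at most one, the naive lifting has length $mn$, and its cost can be as large as $m$. Both can be improved at once. Treating the matrices two at a time is a classical device for bounding tensor rank [AS]. Here we also control the cost.

**Theorem 4.** *Let $A_1,\dots,A_m\in\mathbb S^n$ have norm at most $1$, and let $1\le t\le\lceil m/2\rceil$ be an integer. The tuple has an exact decomposition, with spanning vectors, of length $(\lceil m/2\rceil+t)n$ and cost at most $28m/\sqrt t$.*

*Proof.* Let $h=\lceil m/2\rceil$, and append a zero matrix if $m$ is odd. Let $O$ be a $2h\times2h$ orthogonal matrix with entries of modulus at most $h^{-1/2}$, such as the discrete cosine transform. Set $\hat A_s=\sum_iO_{is}A_i$. Then $\sum_s\hat A_s^2=\sum_iA_i^2\preceq2hI$.

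Partition $\{1,\dots,h\}$ into $t$ groups $g$ of size at most $2h/t$, and put
$$R_g=\Big(I+\sum_{s\in g}(\hat A_s^2+\hat A_{s+h}^2)\Big)^{1/2}.$$
The square root is operator monotone, so $\pm\hat A_s\preceq R_g$ and $\pm\hat A_{s+h}\preceq R_g$ for $s\in g$. Each $s\in g$ therefore has a basis $\ell_1,\dots,\ell_n$ with
$$\hat A_s+2R_g=\sum_j\ell_j\ell_j^\top\preceq3R_g,\qquad\hat A_{s+h}=\sum_j\nu_j\ell_j\ell_j^\top,\quad|\nu_j|\le1.$$
Substitute these, and spectral decompositions of the $R_g$, into
$$A_i=\sum_g\sum_{s\in g}\Big(O_{is}(\hat A_s+2R_g)+O_{i,s+h}\hat A_{s+h}\Big)-\sum_g\Big(2\sum_{s\in g}O_{is}\Big)R_g.$$
The length is $(h+t)n$, and the weight is at most $8h^{-1/2}\sum_g|g|R_g$. Since $\sum_gR_g^2\preceq3hI$, Cauchy–Schwarz gives $\|\sum_gR_g\|\le\sqrt{3ht}$. So the cost is at most $16\sqrt3\,h/\sqrt t$. ∎

**Remark 1.** For $0<\epsilon\le1/2$, taking $t=\lceil\epsilon m\rceil$ gives length at most $(1/2+\epsilon)mn+2n$ and cost $O(\sqrt{m/\epsilon})$.

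The constant $1/2$ cannot be lowered. Tuples with a decomposition of length $N$ form a set of dimension at most $N(n+m-1)$. When $m=o(n)$, almost every tuple therefore needs $N\ge(1/2-o(1))mn$.

The order $\sqrt m$ cannot be lowered either. As in [PSS], take anticommuting symmetric orthogonal matrices $A_i$, so that $\|\sum_i\mu_iA_i\|=\|\mu\|$. Any decomposition then satisfies
$$mn=\sum_i\operatorname{tr}A_i^2=\sum_j\ell_j^\top\Big(\sum_i\mu_{ij}A_i\Big)\ell_j\le\sqrt m\operatorname{tr}G,$$
so its cost is at least $\sqrt m$.

## 8 Applications to QCQPs

Consider a QCQP with objective form $A$, constraint form $B$, and a polytope constraint $x\in\mathcal L=-\mathcal L$, as in the experiments of [WJ]. Fix a decomposition of $Z$, and let $u_j=\max_{x\in\mathcal L}\ell_j^\top x$. At the root node, the SOCP relaxation of [WJ, Section 7.1] replaces each $(\ell_j^\top x)^2$ by a variable $s_j$ with $(\ell_j^\top x)^2\le s_j\le u_j^2$. Define its *error* by
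$$\mathcal E=\max\Big|\sum_j\zeta_js_j-x^\top Zx\Big|,$$
where the maximum is over $x\in\mathcal L$ and all such $s$. This measures how far the relaxed values of the two forms can lie from their true values. It need not equal the optimality gap of a particular instance.

**Proposition 4.** *Suppose $\mathcal L$ contains the unit ball and lies in the ball of radius $R$. Then*
$$\frac1\pi\operatorname{tr}G\le\mathcal E\le R^2\operatorname{tr}G.$$

*Proof.* We have $\|\ell_j\|\le u_j\le R\|\ell_j\|$. The upper bound follows from $\mathcal E\le\sum_j|\zeta_j|u_j^2$. For the lower bound, take $x=0$ and fix an angle $\phi$. Set $s_j=u_j^2$ if $\operatorname{Re}(e^{\mathrm i\phi}\zeta_j)>0$, and $s_j=0$ otherwise. Averaging over $\phi$ gives $\mathcal E\ge\pi^{-1}\sum_j|\zeta_j|u_j^2$. ∎

The best error over all $d$-RSDC reformulations thus lies between $\kappa_d(Z)/\pi$ and $nR^2\kappa_d(Z)$. This gives three regimes.

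- **A bounded number of additional variables.** For Gaussian forms, every exact reformulation has exponentially large error with high probability (Proposition 3).
- **$\epsilon n$ additional variables.** If $\|Z\|\le1$ and $\epsilon n\ge21$, then after a perturbation of size $\delta$ there is a reformulation with error at most $nR^2\delta^{-O(1/\epsilon)}$ (Theorem 1).
- **$\lfloor n/2\rfloor$ additional variables.** Every instance has an exact reformulation with error at most $nR^2\|Z\|$ (Theorem 2). One may also first minimize $\operatorname{tr}G$ subject to $M(G)\succeq0$. Theorem 2 then attains the least trace available with any number of variables.
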